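# A Short Proof of the Density Projection Error Bounds for Continuous-State POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Density projection approximates a continuous-state partially observable Markov decision process (POMDP) by a decision process on a parametric family of densities. Zhou, Fu, and Marcus bounded the resulting errors in the value function and in the policy. We derive both bounds from one inequality, with no induction and no auxiliary lemma, and obtain smaller constants. The original proof uses the same observation law for a belief and its projection. We recover the whole theorem under that convention, give the correction needed without it, and show by example that a correction is necessary. We also give a short proof of the error bound for the projection particle filter.

## I. Introduction

In a POMDP, actions must be chosen from noisy measurements of a hidden state. The conditional distribution of that state, called the belief, turns the problem into a fully observed Markov decision process (MDP). When the hidden state is continuous, beliefs form an infinite-dimensional set, and computation requires a smaller representation.

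Thrun [12] represented beliefs by particles, and Brooks et al. [6] by Gaussian densities. Zhou, Fu, and Marcus [14] projected them onto a general exponential family. Their main theorem bounds the error in the optimal value and the loss of the resulting policy. They prove the first bound by induction along two value iterations, and the second by a separate fixed-point argument.

Comparing dynamic programs by contraction goes back to Denardo [8] and Whitt [13]. In the recent treatment of Bozkurt et al. [5, Lemmas 2 and 3], one combines an estimate for optimal values with an estimate for policy values. Applying it here requires putting both models on one state space and bounding the mismatch of their Bellman operators. The closest method to ours is that of Ávila Pires and Szepesvári [1], who require contraction only on a compressed space, such as the functions on a set of reference states. They study a lookahead policy, whereas [14] composes a policy with the projection.

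We use the same contraction principle, shortened by two observations. First, both bounds in [14] concern the same pair of Bellman equations, with two choices of action set. Second, the projection fixes the parametric family, so restricting the comparison inequality to that family determines its one unknown. A single subtraction then proves the theorem. It also shows that the error in the one-step cost is paid once, whereas [14] charges it at every stage.

One point of interpretation matters. The proof in [14] averages the exact and projected updates against a common observation law, although a belief and its projection can predict different observations. (Predicting the next observation appears as a separate requirement in the information-state theory of Subramanian et al. [11].) Our theorem covers both a common law and differing laws. In the latter case the original bounds can be false.

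Sections II and III set up the two decision processes. Section IV states the error bounds, Section V gives the example, and Section VI concludes. The proofs of the bounds are in the Appendix.

## II. Continuous-State POMDP

Consider the system

$$x_{k+1}=f(x_k,a_k,u_k),\qquad y_{k+1}=h(x_{k+1},a_k,v_{k+1}), \tag{1}$$

with states in $S\subseteq\mathbb R^{n_x}$, actions in a finite set $A$, and independent i.i.d. noise sequences. The one-step cost $g_a(x)=g(x,a)$ is bounded, and the discount factor is $\gamma\in(0,1)$. We write $\langle b,\phi\rangle=\int\phi\,db$ and use $\|\cdot\|$ for the supremum norm. Densities are identified with their measures, and all maps and policies are taken to be measurable.

Let $B$ be the belief space. From belief $b$ and action $a$, the next observation has law $P_Y(\cdot\mid b,a)$, and observing $y$ gives the belief $\psi(b,a,y)$. The optimal value function is the unique bounded solution of

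$$J_*(b)=\min_{a\in A}\Big[\langle b,g_a\rangle+\gamma\int J_*\big(\psi(b,a,y)\big)\,P_Y(dy\mid b,a)\Big]. \tag{2}$$

It is the limit of the value iterates $J_k$ started from $J_0=0$. The value $J_\mu$ of a stationary policy $\mu$ is bounded and satisfies (2) with $A$ replaced by $\{\mu(b)\}$. In particular, an optimal stationary policy attains the minimum in (2). These standard facts [4], [9], also used in [14], are all we need from dynamic programming.

## III. Projected Belief MDP

Let $\Omega\subseteq B$ be an exponential family of densities

$$q_\theta(x)=\exp\big(\theta^Tc(x)-\varphi(\theta)\big),\qquad \theta\in\Theta\subseteq\mathbb R^m,$$

with respect to a reference measure $\lambda$ on $S$, such as Lebesgue measure. The projection $b^p$ minimizes the Kullback–Leibler divergence $D_{KL}(b\,\|\,q)$ over $q\in\Omega$, and is assumed to exist, as in [14]. It is determined by

$$\langle b^p,c_j\rangle=\langle b,c_j\rangle,\qquad j=1,\dots,m, \tag{3}$$

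which also defines the projection of an empirical measure. Note that $b^p=b$ for $b\in\Omega$.

The projected belief MDP has state space $\Omega$ and projects after each update. Its optimal value function satisfies

$$J_*^p(b^p)=\min_{a\in A}\Big[\langle b^p,g_a\rangle+\gamma\int J_*^p\big(\psi(b^p,a,y)^p\big)\,P_Y(dy\mid b^p,a)\Big]. \tag{4}$$

## IV. Analysis of Error Bounds

### A. Value Function Approximation

We use Assumptions 1–3 of [14], the third only at the tolerance $\delta_1$.

*Assumption 1:* Both MDPs have optimal stationary policies.

Let $\mu_*^p$ be such a policy for the projected MDP, and extend it to $B$ by $\bar\mu(b)=\mu_*^p(b^p)$.

*Assumption 2:* For all $b\in B$, $a\in A$, and observations $y$,

$$|\langle b-b^p,g_a\rangle|\le\epsilon_1,\qquad |\langle\psi(b,a,y)-\psi(b^p,a,y)^p,g_a\rangle|\le\delta_1 .$$

*Assumption 3:* If $b,b'\in B$ satisfy $|\langle b-b',g_a\rangle|\le\delta_1$, then

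$$|J_k(b)-J_k(b')|\le\epsilon_2\ \text{ for all }k,\qquad |J_\mu(b)-J_\mu(b')|\le\epsilon_3\ \text{ for all policies }\mu .$$

As in [14], Assumption 3 is applied to the pair of updated beliefs in Assumption 2, with the same action $a$. Theorem 1 of [14] asserts that

$$|J_*(b)-J_*^p(b^p)|\le\frac{\epsilon_1+\gamma\epsilon_2}{1-\gamma}, \tag{5}$$

$$|J_*(b)-J_{\bar\mu}(b)|\le\frac{2\epsilon_1+\gamma(\epsilon_2+\epsilon_3)}{1-\gamma}. \tag{6}$$

There, the integrals in (2) and (4) are treated as one expectation $E_Y$; see the display after (27) and equation (32) in [14]. To allow the two laws to differ, define

$$\kappa(b)=\max_{a\in A}\Big|\int J_*^p\big(\psi(b^p,a,y)^p\big)\big[P_Y(dy\mid b,a)-P_Y(dy\mid b^p,a)\big]\Big|. \tag{7}$$

With a common $E_Y$, $\kappa$ is identically zero. In every case it vanishes on $\Omega$.

**Theorem 1:** Under Assumptions 1–3, every $b\in B$ satisfies

$$|J_*(b)-J_*^p(b^p)|\le\epsilon_1+\gamma\kappa(b)+\frac{\gamma\epsilon_2}{1-\gamma}, \tag{8}$$

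$$|J_*(b)-J_{\bar\mu}(b)|\le2\epsilon_1+2\gamma\kappa(b)+\frac{\gamma(\epsilon_2+\epsilon_3)}{1-\gamma}. \tag{9}$$

In particular, with the common $E_Y$ of [14], bounds (5) and (6) hold, and their terms in $\epsilon_1$ need not be divided by $1-\gamma$.

*Remark 1:* Even when the laws differ, (5) and (6) hold unchanged if $\epsilon_1\ge\|g\|\,\|b-b^p\|_{L^1}$, that is, if the first part of Assumption 2 is verified through total variation. Indeed, $P_Y(\cdot\mid b,a)$ is the image of $b$ under a Markov kernel, and $\|J_*^p\|\le\|g\|/(1-\gamma)$. Hence $\kappa(b)\le\epsilon_1/(1-\gamma)$, which gives $\epsilon_1+\gamma\kappa(b)\le\epsilon_1/(1-\gamma)$.

*Remark 2:* The proof does not use the exponential form. It applies to any map of $B$ onto a subset $\Omega$ that fixes each point of $\Omega$.

### B. Projection Particle Filtering

The second theorem of [14] concerns a variant of the filter of Azimi-Sadjadi and Krishnaprasad [2]. It is independent of Theorem 1.

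*1) Notation:* Fix the observations and actions, so that the transition kernels $K_k$ and the bounded likelihoods $\Psi_k\ge0$ are deterministic, as in the analysis of [14]. Write $F_k\eta=\Psi_k\eta/\langle\eta,\Psi_k\rangle$ for the Bayes update. The exact filter is $b_k=F_kK_kb_{k-1}$.

Given $\hat\theta_{k-1}$, the particle filter draws $N$ independent samples from $\eta_k=K_kq_{\hat\theta_{k-1}}$. With $\hat\eta_k$ their empirical measure, it sets $q_{\hat\theta_k}=(F_k\hat\eta_k)^p$.

For a random signed measure $\xi$, we use the customary norm (see, e.g., [10])

$$\|\xi\|_E=\sup_{\|\phi\|\le1}E|\langle\xi,\phi\rangle|,$$

where $\phi$ is deterministic. Conditionally on $\hat\theta_{k-1}$, the variable $\langle\hat\eta_k-\eta_k,\phi\rangle$ has mean zero and variance at most $\|\phi\|^2/N$. Thus

$$\|\hat\eta_k-\eta_k\|_E\le N^{-1/2}. \tag{10}$$

*2) Main Idea:* We keep the decomposition in [14] into inherited, projection, and sampling errors. One standard estimate for the Bayes update (cf. [7]) handles both the inherited and the sampling error. For the projection we compare densities directly in $L^2$, which avoids the Fisher information and the inversion of the moment map. Working with orthonormal statistics and bounded log-densities follows Barron and Sheu [3].

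*3) Error Bound:* The hypotheses are those of [14, Theorem 2].

*Assumption 4:* The statistics $c_j$ are bounded. All $\hat\theta_k$, and the parameters of all $(F_k\eta_k)^p$, lie in a fixed compact set $\Theta'\subseteq\Theta$.

*Assumption 5:* The integrals of $\Psi_k$ against $K_kb_{k-1}$, $\eta_k$, and $\hat\eta_k$ are almost surely positive.

*Assumption 6:* $\|F_k\eta_k-(F_k\eta_k)^p\|_E\le\epsilon$ for all $k$.

Let $M=\sup_{\theta\in\Theta'}\|\theta^Tc\|$. For $\theta\in\Theta'$, the integrable function $e^{\theta^Tc}$ is at least $e^{-M}$. So $\lambda$ is finite, and we rescale it to have mass one. Then $|\varphi(\theta)|\le M$, and with $r=e^{2M}$,

$$1/r\le q_\theta\le r,\qquad\theta\in\Theta'. \tag{11}$$

Choose affine functions $\chi_1,\dots,\chi_n$ of $c$ such that $1,\chi_1,\dots,\chi_n$ is an orthonormal basis for the span of $1,c_1,\dots,c_m$ in $L^2(\lambda)$. Put $L=r^2\sum_j\|\chi_j\|$.

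**Lemma 1:** Let $\nu,\eta$ be random probability measures with $\langle\nu,\Psi_k\rangle>0$ and $\langle\eta,\Psi_k\rangle\ge\beta$ almost surely, where $\beta>0$ is a constant. Then

$$\|F_k\nu-F_k\eta\|_E\le\frac{2\|\Psi_k\|}{\beta}\,\|\nu-\eta\|_E .$$

**Lemma 2:** If the projections of random probability measures $\nu,\eta$ have parameters in $\Theta'$, then $\|\nu^p-\eta^p\|_E\le L\|\nu-\eta\|_E$.

**Theorem 2:** Suppose Assumptions 4–6 hold and $\|b_0-q_{\hat\theta_0}\|_E\le e_0$. Set $\alpha_k=2r\|\Psi_k\|/\langle K_k\lambda,\Psi_k\rangle$. Then $\|b_k-q_{\hat\theta_k}\|_E\le e_k$ for every $k$, where

$$e_k=e_0\prod_{j=1}^k\alpha_j+\sum_{i=1}^k\Big(\epsilon+\frac{L\alpha_i}{\sqrt N}\Big)\prod_{j=i+1}^k\alpha_j . \tag{12}$$

This is bound (21) of [14], with the explicit constants $a_i=\alpha_i$ and $d_i=L\alpha_i$.

## V. An Example

We show that, when the observation laws differ, Assumptions 1–3 alone imply neither (5) nor (6).

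Let $S=[-1,1]^2$, with Lebesgue measure and states $(s,z)$. Let $A=\{-1,1\}$ and $g_a(s,z)=s$, and fix $\zeta\in[0,1)$. Given the state and action, the next state $(s',z')$ has independent coordinates. The first has density $(1+az\operatorname{sgn}s')/2$ on $[-1,1]$, and the second is uniform on $[2\zeta-1,1]$. The observation is $y=s'v$, with $v$ uniform on $(0,1)$. Generating $s'$ by its quantile function puts the model in the form (1), with $f$ and $h$ continuous in the state.

Let $B$ consist of all bounded densities, and write $s(b),z(b)$ for the means of the coordinates. Let $\Omega$ consist of the densities proportional to $e^{\theta s}$, $\theta\in\mathbb R$. Every projection exists, with $s(b^p)=s(b)$ and $z(b^p)=0$.

An observation $y$, with $0<|y|<1$, reveals the sign of $s'$. The posterior density of $s'$ is therefore proportional to $1/|s'|$ on $\{s'\in[-1,1]:s'/y>1\}$, and $z'$ keeps its uniform law. This posterior $\psi_y$ does not depend on $b$ or $a$. Hence Assumption 2 holds with $\epsilon_1=\delta_1=t$ for every $t>0$. Moreover,

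$$\int s(\psi_y)\,P_Y(dy\mid b,a)=\frac{a\,z(b)}2,\qquad z(\psi_y)=\zeta .$$

Substitution gives $J_*^p(b^p)=s(b)$, $\kappa(b)=|z(b)|/2$, $J_1(b)=s(b)$, and

$$J_k(b)=s(b)-\frac\gamma2|z(b)|-\frac\zeta2\sum_{j=2}^{k-1}\gamma^j,\qquad k\ge2 .$$

Minimizing $a\,z(b)$ is optimal in the belief MDP, and every policy is optimal in the projected MDP, so Assumption 1 holds. Assumption 3 holds with $\epsilon_2=t+\gamma/2$ and $\epsilon_3=2/(1-\gamma)$.

*The value bound.* Take $\zeta>\gamma$ and a belief with $z(b)=\zeta$. Then

$$|J_*(b)-J_*^p(b^p)|=\frac{\gamma\zeta}{2(1-\gamma)} .$$

As $t\to0$, the right side of (5) tends to the smaller number $\gamma^2/(2(1-\gamma))$. Thus (5) can fail for every discount factor. As $t\to0$ and $\zeta\to1$, both sides of (8) tend to $\gamma/(2(1-\gamma))$, so (8) is asymptotically attained.

*The policy bound.* Take $\zeta=0$. A policy whose first action at $b$ is $a$ has value $s(b)+\gamma a\,z(b)/2$, so we may use $\epsilon_3=t+\gamma$. For $\rho\in(0,1)$, choose $b$ with $s(b)=0$ and $z(b)=\rho\,\mu_*^p(q_0)$. Then $b^p=q_0$ and $J_{\bar\mu}(b)-J_*(b)=\gamma\rho$. The right side of (6) tends to $3\gamma^2/(2(1-\gamma))$ as $t\to0$. Hence (6) fails when $\gamma<2/5$, $\rho$ is near one, and $t$ is small.

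## VI. Conclusion

The value and policy bounds of Zhou, Fu, and Marcus follow, with better constants, from one inequality applied first on the parametric family and then on the whole belief space. A difference between the observation laws contributes only at the first step, and that contribution cannot be omitted in general. The filtering bound follows from two elementary Lipschitz estimates.

## VII. Appendix

***Proof of Theorem 1:*** Let $(V,\omega,A_b)$ be either $(J_*,\epsilon_2,A)$ or $(J_{\bar\mu},\epsilon_3,\{\bar\mu(b)\})$. In both cases $V$ satisfies (2), and $J_*^p$ satisfies (4), with the minimum taken over $A_b$. For (4), this holds because $\bar\mu(b)$ attains the minimum. Put $D=\sup_{q\in\Omega}|V(q)-J_*^p(q)|<\infty$.

By Assumptions 2 and 3 (letting $k\to\infty$ if $V=J_*$), the number $V(\psi(b,a,y))$ is within $\omega$ of $V(\psi(b^p,a,y)^p)$, which is within $D$ of $J_*^p(\psi(b^p,a,y)^p)$. Two minima over one set differ by at most the largest termwise difference. Subtracting (4) from (2) and using (7) therefore gives

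$$|V(b)-J_*^p(b^p)|\le\max_{a\in A}|\langle b-b^p,g_a\rangle|+\gamma\kappa(b)+\gamma(\omega+D). \tag{13}$$

On $\Omega$ the first two terms on the right vanish, so $D\le\gamma(\omega+D)$, that is, $\omega+D\le\omega/(1-\gamma)$. Hence the right side of (13) is at most $\epsilon_1+\gamma\kappa(b)+\gamma\omega/(1-\gamma)$. The first case is (8), and adding the two cases gives (9). $\square$

***Proof of Lemma 1:*** Expanding the definition of $F_k$ shows that

$$\langle\eta,\Psi_k\rangle\,\langle F_k\nu-F_k\eta,\phi\rangle=\langle\nu-\eta,\Psi_k\phi\rangle-\langle F_k\nu,\phi\rangle\,\langle\nu-\eta,\Psi_k\rangle .$$

If $\|\phi\|\le1$, then $|\langle F_k\nu,\phi\rangle|\le1$, so each term on the right has expected absolute value at most $\|\Psi_k\|\,\|\nu-\eta\|_E$. Now use $\langle\eta,\Psi_k\rangle\ge\beta$. $\square$

***Proof of Lemma 2:*** Let $w=\nu^p-\eta^p$ and $\ell=\log\nu^p-\log\eta^p$. By (11) and the mean value theorem, $w^2\le r\,w\ell$ and $|\ell|\le r|w|$. The function $\ell$ lies in the span of $1,\chi_1,\dots,\chi_n$, and each of its coefficients has absolute value at most $\|\ell\|_{L^2}\le r\|w\|_{L^2}$. Also $\int w\,d\lambda=0$, and $\int w\chi_j\,d\lambda=\langle\nu-\eta,\chi_j\rangle$ by (3). Therefore

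$$\|w\|_{L^2}^2\le r\int w\ell\,d\lambda\le r^2\|w\|_{L^2}\sum_j|\langle\nu-\eta,\chi_j\rangle| .$$

For $\|\phi\|\le1$, it follows that $|\langle\nu^p-\eta^p,\phi\rangle|\le\|w\|_{L^2}\le r^2\sum_j|\langle\nu-\eta,\chi_j\rangle|$. Take expectations. $\square$

***Proof of Theorem 2:*** By (11), $\langle\eta_k,\Psi_k\rangle$ lies between $r^{-1}\langle K_k\lambda,\Psi_k\rangle$ and $r\langle K_k\lambda,\Psi_k\rangle$. The upper bound and Assumption 5 show that $\langle K_k\lambda,\Psi_k\rangle>0$. The lower bound shows that Lemma 1 applies to $\eta=\eta_k$ with constant $\alpha_k$. Write

$$b_k-q_{\hat\theta_k}=\big[F_kK_kb_{k-1}-F_k\eta_k\big]+\big[F_k\eta_k-(F_k\eta_k)^p\big]+\big[(F_k\eta_k)^p-(F_k\hat\eta_k)^p\big].$$

Suppose the bound holds at time $k-1$. A Markov kernel does not increase the supremum norm of a test function, so it does not increase $\|\cdot\|_E$. By Lemma 1, the first bracket thus has norm at most $\alpha_ke_{k-1}$. The second has norm at most $\epsilon$ by Assumption 6. The third has norm at most $L\alpha_k/\sqrt N$ by Lemma 2, Lemma 1, and (10). The sum of these three bounds is the number $e_k$ in (12). $\square$
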